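# An Associative Rule for Selecting Forecasts

Claude

*Autonomous unpublished manuscript*

We give a randomized rule for selecting between two forecasts that is associative, commutative and idempotent. Forecasts can therefore be merged two at a time, in any order and with any duplication, and the result is always the same. Each merge passes on only the forecast it selects, and all merges use common random numbers. Suppose that forecasts are real numbers, that the error is bounded and grows as the forecast moves away from the outcome, and that the data are arbitrary but fixed in advance. Then the expected regret to the best of $K$ forecasters over $n$ periods is $O(\sqrt{n\log K})$, the optimal order, provided no two forecasts coincide. Otherwise it is $O(\sqrt{nK}\log K)$, which is optimal for associative selection up to the logarithm. A modification has sublinear regret when nature reacts to past random numbers. Without common random numbers, associativity forces linear worst-case regret for every nondegenerate error measure. We also characterize the bounded error measures under which an associative selection rule can match the average error of the better forecaster.

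---

Forecasts are often combined in stages. An analyst chooses between two models, a department between two analysts, and a firm between two departments. Each sees only the forecasts handed up from below. None knows how many models lie behind them, or whether one model has arrived by two routes. One would like the final forecast to be as good as the best model and not to depend on the organization chart.

Foster and Vohra (1993) supplied the first property. Their Mixing Method (MM) randomizes between two forecasters and does asymptotically as well as both, with no assumption beyond bounded errors. To handle more forecasters they apply MM repeatedly. They observe that this scheme is not associative, so that different groupings produce different forecasts, and they set the matter aside. This paper asks whether any rule has both properties.

Much is known when one decision maker sees all $K$ forecasters. The regret, that is, the excess of total error over that of the best forecaster, can be made sublinear (Hannan 1957). Its optimal order is $\sqrt{n\log K}$ (Littlestone and Warmuth 1994, Cesa-Bianchi et al. 1997). Kapralov and Panigrahy (2011) and Koolen (2013) build rules for many forecasters from rules for two, but they prescribe the grouping and tune the merges to it. Exponential weighting can be computed in any grouping if each merge also reports its total weight. Indeed, the problem is easy once running scores may be passed along; the difficulty is that a combined forecaster must be treated like any other.

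In the theory of choice, invariance to grouping is called path independence (Plott 1973). It is known to conflict with continuous averaging and randomization (Kalai and Megiddo 1980, Machina and Parks 1981). Networks whose members pass on only predictions are studied by Kearns, Roth and Ryu (2025) and Bateni et al. (2026), with a fixed distribution and the different aim of pooling features. We know of no earlier associative operation on forecasts with sublinear worst-case regret.

There is good reason to expect that none exists. In an associative product, any one of the $K$ factors can be placed two merges from the end. Regret would then seem not to grow with $K$, which is absurd. This argument does rule out deterministic rules and rules that randomize independently at each merge. It fails when the merges share their random numbers, and in that case we construct an associative rule, the Tally Method (TM).

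Section 1 gives the definitions, and Section 2 describes TM. Section 3 modifies it to withstand a nature that reacts to past selections. Section 4 shows what no associative rule can do. All proofs are in the Appendix.

## 1. A DEFINITION OF ASSOCIATIVE

Forecasts lie in a set $\mathcal X$ and outcomes in a set $\mathcal Y$. The error of forecast $x$ when the outcome is $y$ is $\ell(x,y)\in[0,1]$. A forecaster is a sequence $A=(A_1,A_2,\dots)$ of forecasts. Given outcomes $y_1,y_2,\dots$, its average error is

$$T(A,n)=\frac1n\sum_{t=1}^n\ell(A_t,y_t).$$

If $C$ is produced from $A^1,\dots,A^K$, its regret is

$$R_n=n\Big[T(C,n)-\min_k T(A^k,n)\Big].$$

In the terminology of Foster and Vohra, $C$ is *better* than its constituents if $\max(R_n,0)/n\to0$ in probability. Except in Section 3, the constituents and outcomes are arbitrary sequences fixed in advance.

A *rule* is a binary operation $*$ on forecasters such that $(A*B)_t$ is a function of $A_1,\dots,A_t$, of $B_1,\dots,B_t$, of $y_1,\dots,y_{t-1}$, and of some random numbers. It is a *selection rule* if $(A*B)_t$ is always $A_t$ or $B_t$. A selection rule is idempotent: $A*A=A$.

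The random numbers are *common* if every application of the rule uses the same ones. The rule is then *associative* if

$$(A*B)*D=A*(B*D)$$

for all forecasters, outcomes and values of the random numbers. The random numbers are *private* if each application draws its own independently. In that case we ask only that the two sides have the same distribution.

Our construction needs a way to reward accurate forecasts that respects a ranking announced before the outcome. An *upper set* of a total order $\prec$ is a set that contains everything ranked above any of its members. A *draw* consists of a random total order $\prec$ of $\mathcal X$ and random upper sets $U(y)$ of that order, one for each outcome $y$.

For $0<\kappa\le1$, call $\ell$ *$(\kappa,\varepsilon)$-orderable* if there are a draw and a function $c$ such that

$$\big|\Pr(x\in U(y))-c(y)+\kappa\,\ell(x,y)\big|\le\kappa\varepsilon\qquad\text{for all }x,y. \tag{1}$$

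When $\varepsilon=0$ we say *$\kappa$-orderable*. Call $\ell$ *orderable* if for every $\varepsilon>0$ it is $(\kappa,\varepsilon)$-orderable for some $\kappa$. In the examples, $\xi$ is uniform on $[0,1]$.

**Example 1.** Let forecasts and outcomes be real, with $\ell(x,y)$ nonincreasing in $x$ for $x\le y$ and nondecreasing for $x\ge y$. No convexity, continuity or symmetry is assumed. With probability $1/2$, rank larger forecasts higher, and exclude from $U(y)$ just those $x<y$ with $\ell(x,y)\ge\xi$. Otherwise rank smaller forecasts higher, and exclude just those $x\ge y$ with $\ell(x,y)\ge\xi$. Then $\Pr(x\in U(y))=1-\ell(x,y)/2$, so $\ell$ is $\tfrac12$-orderable.

**Example 2.** An average of $\kappa$-orderable errors is $\kappa$-orderable. So is a $\kappa$-orderable error applied to a function of the forecast, with ties in the ranking broken in a fixed way. Thus $\kappa=1/2$ for vectors scored by averaging errors of the above kind over coordinates. The same holds for the Brier score $\|x-y\|^2/4$ of probability vectors with any number of categories. That score is the average of $(u\cdot x-u\cdot y)^2/4$ over sign vectors $u$.

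**Example 3.** If $\mathcal X$ has $q$ elements, every error measure is $(1/q)$-orderable. Rank a uniformly chosen $x$ highest. Let $U(y)=\{x\}$ if $\ell(x,y)<\xi$, and let $U(y)$ be empty otherwise.

## 2. THE TALLY METHOD

Let $\ell$ be $\kappa$-orderable. Independently in each period $t$, the common random numbers produce an order $\prec_t$ and a set $U_t$ of winning forecasts. A fair coin decides between two procedures.

- In a *scoring period*, make a draw satisfying (1) with $\varepsilon=0$. Use its order, and put $U_t=U(y_t)$.
- In a *lottery period*, put each element of $\mathcal X$ in $U_t$ independently with probability $1/2$. Rank $U_t$ above its complement, and otherwise follow a fixed order. Only the forecasts actually submitted need to be entered in the lottery.

In both cases $\prec_t$ is known before the outcome, and $U_t$ is an upper set of it. The *tally* of a forecaster $X$ is

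$$S_t(X)=\#\{s\le t: X_s\in U_s\}.$$

TM is the following rule:

$$(A*B)_t=\begin{cases}A_t&\text{if }S_{t-1}(A)>S_{t-1}(B),\\ B_t&\text{if }S_{t-1}(A)<S_{t-1}(B),\\ \text{the higher of }A_t,B_t\text{ under }\prec_t&\text{otherwise.}\end{cases}$$

A merge keeps two counters and needs to know neither $K$ nor $n$.

**Theorem 1.** *Let $\ell$ be $\kappa$-orderable. Then TM is associative, commutative and idempotent. Let $C$ be any product of $A^1,\dots,A^K$, $K\ge2$, in which each appears at least once. For sequences fixed in advance, $R_n/n\to0$ almost surely and*

$$E|R_n|\le 300\,\kappa^{-1}\sqrt{nK}\,\ln K.$$

*If no two constituents make the same forecast in the same period, then*

$$E|R_n|\le 110\,\kappa^{-1}\sqrt{n\ln K}.$$

The reason for associativity is the identity

$$S_t(A*B)=\max\{S_t(A),S_t(B)\}. \tag{2}$$

Ordinarily, one who follows the leader loses something whenever the lead changes. Here the lead can change only through a tie, and at a tie TM takes the forecast that wins a point if either does. An observer who sees only the forecasts of $A*B$ and computes their tally therefore recovers the tally of the leading constituent.

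Consider any finite acyclic network in which each member applies TM to the forecasts it receives. By Theorem 1, each member issues exactly the forecasts it would issue if it saw all its upstream sources directly. Depth costs nothing, and nothing is counted twice. If the sources sign their forecasts, and the signature travels as part of the forecast, then no two coincide and $\kappa$ is unchanged. Every member then has regret of order $\sqrt{n\log K}$, which under absolute error cannot be improved even by a central decision maker.

Depth can be costly for other rules. Take the averaging version of MM with $s=1/2$, absolute error, and all outcomes zero. Start with a perfect forecaster. At each merge, bring in a newcomer who exceeds the current combination by $\delta=1/(2\sqrt n)$. In period $t+1\le n$ the newcomer has weight $(1-\delta\sqrt t)/2\ge1/4$. For $K\le2\sqrt n$ all errors stay in $[0,1]$, and the regret is at least $(K-1)\sqrt n/8$.

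Viewed as a central algorithm, TM follows a perturbed leader. Its lottery resembles the random walk perturbation of Devroye, Lugosi and Neu (2013). Its scoring resembles the sampling in Section 3 of Foster and Vohra, the dropout of van Erven, Kotłowski and Warmuth (2014), and the sampled fictitious play of Li and Tewari (2018). What is new is that the perturbations and the tie-breaking are arranged so that (2) holds exactly.

## 3. THE MODIFIED TALLY METHOD

Common random numbers may be hard to keep secret. Call nature *reactive* if the constituent forecasts and the outcome in period $t$ may depend on everything that happened earlier, including past random numbers. They may not depend on the random numbers of period $t$. A reactive nature can defeat TM by always making the leader wrong.

The remedy is to keep many tallies and decide at the last moment which one counts. Let epoch $j\ge0$ consist of the periods $2^j\le t<2^{j+1}$. At its start, give each forecaster

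$$H=\big\lceil 2^{j/3}(j+1)^{2/3}\big\rceil$$

new tallies, all zero. In each period the common random numbers also supply an independent uniform index $I_t\in\{1,\dots,H\}$. Apply TM using tally $I_t$, and credit the period's points to that tally alone.

**Theorem 2.** *Let $\ell$ be $\kappa$-orderable. The modified method is associative, commutative and idempotent. Against a reactive nature, any product of $K$ forecasters satisfies $\limsup R_n/n\le0$ almost surely, and*

$$E\max(R_n,0)=O\big(\kappa^{-1}K^2n^{2/3}(\ln 2n)^{1/3}\big),$$

*with an absolute constant.*

Thus a public source of fresh random numbers suffices. We do not know whether the exponent $2/3$ can be lowered.

## 4. THE LIMITS OF ASSOCIATIVITY

TM uses common random numbers, has a weaker bound when forecasts coincide, and restricts the error measure. Each of these features is unavoidable.

For two outcomes $y,y'$, put

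$$\gamma=\inf_x\,[\ell(x,y)+\ell(x,y')]-\inf_x\ell(x,y)-\inf_x\ell(x,y').$$

Call $\ell$ *nondegenerate* if $\gamma>0$ for some pair. On $[0,1]$, squared error gives $\gamma=1/2$ and absolute error gives $\gamma=1$.

**Theorem 3.** *Every associative rule with private random numbers has $\sup ER_n\ge\gamma n/4$. The supremum is over pairs of forecasters and outcome sequences.*

This includes deterministic rules, and it is not confined to selection. In particular, it covers every associative scheme of weighted averaging.

**Theorem 4.** *Let $\mathcal X=\mathcal Y=\{0,1\}$ with absolute error, and let $2\le K\le n+1$. For every associative selection rule with common random numbers, there are forecasters and outcomes for which $A^1*\cdots*A^K$ has $ER_n\ge\frac14\sqrt{(K-1)n}$.*

The first bound of Theorem 1 is therefore sharp up to a factor of order $\log K$. The obstacle is that such a rule cannot count forecasters who have always agreed. The construction is in the spirit of the branching experts of Gofer et al. (2013).

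Say that a rule *tracks* if $\sup E|R_n|/n\to0$, with the supremum as in Theorem 3. Its average error then matches that of the better of two forecasters. MM tracks under every bounded error measure. For associative rules the situation is different.

**Theorem 5.** *(a) An associative selection rule with common random numbers that tracks exists if and only if $\ell$ is orderable. It can then be chosen commutative.*

*(b) Let a forecast be a positive integer and an outcome a finite set of positive integers. Let the error be 0 if the forecast is in the set and 1 otherwise. Every associative selection rule with common random numbers has $\sup ER_n\ge n/4$ with two forecasters.*

The lower bounds do not assume commutativity. Part (a) concerns tracking, which is two-sided, and we have not characterized the error measures that admit only the one-sided guarantee. Part (b) shows that bounded errors alone do not secure even that.

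## APPENDIX

Write $L_n(X)=nT(X,n)$. We use the following standard consequence of Hoeffding's lemma. Suppose each of $W_1,\dots,W_q$ is a sum of martingale differences, the $s$th of which lies, given the past, in an interval of length $w_s$. Then

$$E\max_kW_k\le\Big(\tfrac12\ln q\sum_sw_s^2\Big)^{1/2}. \tag{3}$$

Theorem 1 rests on a lemma about ties. Part (a) is a version, for dependent perturbations, of the lead pack estimate of Devroye, Lugosi and Neu. Part (b) is a simple case of the Littlewood–Offord bound used by Li and Tewari. A vector $v$ *separates* $i$ and $j$ if $v_i\ne v_j$.

**Lemma 1.** *Fix $g\in\mathbb R^K$ and $v_1,\dots,v_m\in\{-1,1\}^K$. Let $S=g+\frac12\sum_s\sigma_sv_s$, where the $\sigma_s$ are independent fair signs. Let $J$ be the least index maximizing $S_k$.*

*(a) For weights $\lambda_s\ge0$, let $d_\lambda(i,j)$ be the total weight of the vectors that separate $i$ and $j$. Then*

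$$E\max_{j:\,S_j=S_J}d_\lambda(J,j)\le2\|\lambda\|_2\sqrt{2\ln K}.$$

*(b) If $r$ of the vectors separate $i$ and $j$, then $\Pr(S_i=S_j)\le(r+1)^{-1/2}$.*

**Proof.** Put $W_k=\sum_s\lambda_s\sigma_sv_{s,k}$. Call $s$ pivotal if reversing $\sigma_s$ changes $J$, and let $Q$ be the total weight of the pivotal indices.

Changing $\sigma_sv_{s,k}$ from $-1$ to $1$ lowers none of the differences $S_k-S_j$, so it preserves the event $J=k$. Hence

$$E[\sigma_sv_{s,k}1\{J=k\}]=\Pr(J=k,\ s\text{ pivotal}).$$

Multiplying by $\lambda_s$ and summing over $k$ and $s$ gives $EQ=EW_J$.

Suppose $S_j=S_J$. Among the vectors separating $J$ and $j$, let $\lambda^+$ and $\lambda^-$ be the weights of those with $\sigma_sv_{s,J}=1$ and $-1$. The former are pivotal, so $\lambda^+\le Q$. Also $W_J-W_j=2(\lambda^+-\lambda^-)$. Therefore

$$d_\lambda(J,j)=\lambda^++\lambda^-\le2Q+\tfrac12\big(\max_kW_k-W_J\big).$$

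The right side has expectation at most $2E\max_kW_k$, and (3) gives (a).

For (b), $S_i-S_j$ is a constant plus a sum of $r$ fair signs, and $2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}$. ∎

**Proof of Theorem 1.**

*Step 1: the algebra.* Call $(S_{t-1}(X),X_t)$ the key of $X$ in period $t$. Order keys lexicographically, using $\prec_t$ in the second place.

If the key of $A$ is at least that of $B$, then $S_t(A)\ge S_t(B)$. When the old tallies differ, this holds because they are integers and rise by at most one. When they agree, it holds because $U_t$ is an upper set.

Assume (2) at time $t-1$. Then the key of $A*B$ in period $t$ is the larger of the two keys, and so (2) holds at time $t$. By induction, the key of any product is the largest key among its factors. A key determines the forecast, so TM is associative, commutative and idempotent.

*Step 2: regret and ties.* The *leaders* in period $t$ are the constituents with the largest $S_{t-1}$. Let $J_t$ be the least index of a leader, and put $A^0_t=A^{J_t}_t$. Call period $t$ *contested* if two leaders make different forecasts. Let $N_n$ count the contested periods up to $n$. In all other periods $C_t=A^0_t$.

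Put $p_t(x)=\Pr(x\in U_t)=\frac14+\frac12c(y_t)-\frac\kappa2\ell(x,y_t)$. For $0\le k\le K$, the sum

$$M^k_n=\sum_{t\le n}\big[1\{A^k_t\in U_t\}-p_t(A^k_t)\big]$$

is a martingale. Let $\Phi(X)=(2/\kappa)S_n(X)+L_n(X)$. Then $\Phi(A^k)-(2/\kappa)M^k_n$ does not depend on $k$, and $|\Phi(C)-\Phi(A^0)|\le3N_n/\kappa$. Thus

$$|\Phi(C)-\Phi(A^k)|\le\Delta_n:=\kappa^{-1}\Big(3N_n+4\max_{0\le i\le K}|M^i_n|\Big). \tag{4}$$

We have $S_n(C)\ge S_n(A^k)$ for every constituent, so $R_n\le\Delta_n$. Equality of tallies holds for some constituent, so $R_n\ge-\Delta_n$. By (3) and $\ln(2K+2)\le3\ln K$,

$$E|R_n|\le E\Delta_n\le\kappa^{-1}\big(3EN_n+5\sqrt{n\ln K}\big). \tag{5}$$

In a lottery period $s$, record the winning and losing constituents by a vector in $\{-1,1\}^K$. Its law is symmetric, so we may write it as $\sigma_sv_s$ with $\sigma_s$ an independent fair sign. Let $\mathcal G$ be generated by all the coins, the scoring draws and the $v_s$. Given $\mathcal G$, the vector of tallies has the form in Lemma 1.

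*Step 3: distinct forecasts.* Let $m=t-1\ge1$, and give weight one to each lottery period before $t$. For $i\ne j$, the variable $d_\lambda(i,j)$ is binomial with parameters $m$ and $1/4$. Moreover,

$$\frac m4\,1\{t\text{ contested}\}\le\max_{j\text{ a leader}}d_\lambda(J_t,j)+\max\Big\{0,\ \max_{i<j}\Big(\frac m4-d_\lambda(i,j)\Big)\Big\}.$$

By Lemma 1(a) and (3), the right side has expectation at most $(2\sqrt2+1)\sqrt{m\ln K}$. So period $t$ is contested with probability at most $16\sqrt{(\ln K)/m}$. Summing,

$$EN_n\le1+32\sqrt{n\ln K}\le34\sqrt{n\ln K}.$$

With (5), this proves the second bound.

*Step 4: arbitrary forecasts.* For a lottery period $t$, let $q_t$ be the probability, given $\mathcal G$, that $v_t$ separates $J_t$ from another leader. Given the past, a contested period is a lottery period with such a separation with probability at least $1/4$. Hence $EN_n\le4E\sum_tq_t$. All sums in this step run over lottery periods up to $n$.

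Fix $\mathcal G$. Put $\theta=\max(1/2,\,n/K^4)$ and

$$V_t=\theta I+\sum_{s<t}v_sv_s^\top,\qquad h_t=v_t^\top V_t^{-1}v_t.$$

We use the usual determinant argument (Cesa-Bianchi and Lugosi 2006, Chapter 11). Adding $v_tv_t^\top$ multiplies $\det V_t$ by $1+h_t$, and the final trace is at most $K(\theta+n)$. Therefore

$$\sum_t\min(1,h_t)\le2\sum_t\ln(1+h_t)\le2K\ln(1+n/\theta)\le\Gamma:=10K\ln K. \tag{6}$$

Call $t$ *regular* if $h_t\le1/(2\theta)$, which implies $h_t\le1$. For such a $t$, put $z=V_t^{-1}v_t$ and $\lambda_s=|v_s^\top z|$ for $s<t$. Then

$$v_t=\theta z+\sum_{s<t}(v_s^\top z)v_s,\qquad h_t=\theta\|z\|_2^2+\|\lambda\|_2^2.$$

If $v_t$ separates $i$ and $j$, it follows that

$$2\le\theta|z_i-z_j|+2d_\lambda(i,j)\le\sqrt{2\theta h_t}+2d_\lambda(i,j).$$

So $d_\lambda(i,j)\ge1/2$, and Lemma 1(a) gives $q_t\le4\sqrt{2h_t\ln K}$. By (6) and the Cauchy–Schwarz inequality, the regular periods contribute at most $4\sqrt{2n\Gamma\ln K}$ to $\sum q_t$.

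By (6), the number $b$ of other periods is at most $\min(n,2\theta\Gamma)$. If $\theta=1/2$, they contribute at most $b\le\sqrt{n\Gamma}$. Otherwise $\theta=n/K^4$. At the $r$th such period that separates a given pair, that pair is tied with probability at most $r^{-1/2}$, by Lemma 1(b). Summing over $r$ and over pairs bounds the contribution by $K^2\sqrt b\le\sqrt{2n\Gamma}$.

Altogether $\sum q_t\le24\sqrt{nK}\ln K$, so $EN_n\le96\sqrt{nK}\ln K$. With (5), this proves the first bound.

Finally, $\sum_jEN_{2^j}/2^j$ is finite and $N_n$ is nondecreasing, so $N_n/n\to0$ almost surely. Also $M_n^k/n\to0$ almost surely, since the increments are bounded. Hence $R_n/n\to0$ almost surely. ∎

**Proof of Theorem 2.** Step 1 applies with keys formed from tally $I_t$. It shows that (2) holds for each tally, and it gives the algebraic properties.

Now let $S_n$ denote the total over all tallies of all epochs. A sum of maxima is at least the maximum of the sums, so $S_n(C)\ge S_n(A^k)$ for every constituent. Define leaders by tally $I_t$. Each $M^k$ remains a martingale, because the coin, draw and lottery of period $t$ are independent of the past, the current constituent forecasts, $y_t$ and $I_t$. So (4) gives $R_n\le\Delta_n$, and it remains to bound $EN_n$.

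Fix two constituents and an epoch of length $m=2^j$. Let $\delta_t\in\{-1,0,1\}$ be the difference between their points in period $t$. Let $Z_t$ be the number of the $H$ tallies on which they are tied before that period.

If their forecasts differ, then $\delta_t\ne0$ with conditional probability at least $1/4$. The index $I_t$ is independent of $\delta_t$ and of the past. So the expected number of periods in which they disagree while tied on tally $I_t$ is at most

$$\frac4H\,E\sum_{t:\,\delta_t\ne0}Z_t. \tag{7}$$

Without changing the law of the process, prepare two independent lists of independent uniform indices. Take $I_t$ to be the next entry of the first list when $\delta_t=1$, and of the second when $\delta_t=-1$. Draw it afresh when $\delta_t=0$.

After $u$ entries of the first list and $v$ of the second have been used, the number of ties is a function $Z(u,v)$ of the lists alone. Each value of $u+v$ occurs at most once in the sum in (7). Whatever nature does, that sum is therefore at most

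$$\sum_{r=0}^{m-1}\max_{u+v=r}Z(u,v).$$

Let $u+v=r\ge1$. The numbers of times each index occurs in the two lists are distributed as independent Poisson variables with means $u/H$ and $v/H$, conditioned on totals $u$ and $v$. By Stirling's formula, the conditioning event has probability at least $1/(e^2r)$.

A Poisson variable with mean $\mu$ has no atom larger than $\mu^{-1/2}$. Before conditioning, the $H$ tallies are therefore tied independently, each with probability at most $\sqrt{2H/r}$. Thus

$$Ee^{Z(u,v)}\le e^2r\exp\big(2H\sqrt{2H/r}\big).$$

By Jensen's inequality,

$$E\max_{u+v=r}Z(u,v)\le\ln\sum_{u+v=r}Ee^{Z(u,v)}\le2+2\ln m+2H\sqrt{2H/r}.$$

Since $Z(0,0)=H$, the quantity (7) is at most

$$4+\frac{8m(1+\ln m)}H+16\sqrt{2Hm}=O\big(m^{2/3}(j+1)^{1/3}\big).$$

Summing over pairs and epochs gives $EN_n=O(K^2n^{2/3}(\ln2n)^{1/3})$. Both conclusions now follow from $R_n\le\Delta_n$, as in Theorem 1. ∎

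**Proof of Theorem 3.** Let $\rho$ be the supremum. Fix forecasts $a$ and $b$. List $2^n$ forecasters whose first $n$ forecasts run through $\{a,b\}^n$, and add an arbitrary forecaster at each end of the list. Let $C$ be the product of the list.

All bracketings give $C$ the same distribution. Indeed, any two are linked by single applications of the associative law, and each application preserves the distribution, as we see by conditioning on the three subproducts involved.

For any $A$ among the $2^n$ forecasters, bracket the product as $(F*A)*G$. Each merge uses random numbers independent of its inputs. So, for every outcome sequence,

$$EL_n(C)\le EL_n(F*A)+\rho\le L_n(A)+2\rho.$$

Now let the outcomes be $y$ or $y'$ by independent fair tosses. For each outcome sequence, choose the $A$ that says $a$ when the outcome is $y$ and $b$ when it is $y'$. Since $C_t$ is independent of $y_t$, averaging gives

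$$\frac n2\inf_x[\ell(x,y)+\ell(x,y')]\le\frac n2[\ell(a,y)+\ell(b,y')]+2\rho.$$

Take the infimum over $a$ and $b$. ∎

**Proof of Theorem 4.** Let the outcomes be independent fair bits, independent of the random numbers. Form $K-1$ consecutive blocks of $m=\lfloor n/(K-1)\rfloor$ periods. At first all forecasters are live. In each block, define the forecasts as follows.

- If at least half the outcomes in the block are 0, the live forecaster with the largest index says 1 throughout, and the other live ones say 0.
- Otherwise, the live forecaster with the smallest index says 0 throughout, and the other live ones say 1.

The forecaster singled out is retired after the block and says 0 thereafter. Everyone says 0 after the last block.

During a block, the live forecasters have consecutive indices and a common history before the block. Read in order and truncated at period $t$, they consist of one or more copies of a sequence $P$ followed by one or more copies of a sequence $Q$. Here $P$ and $Q$ continue the common history with zeros and with ones.

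By associativity and idempotence their product is $P*Q$ in both cases. So $C_t$ is a function of the random numbers and of $y_1,\dots,y_{t-1}$. Hence $EL_n(C)=n/2$.

The last live forecaster sides with the majority in every block. By Khintchine's inequality, a sum of $m$ fair signs has expected absolute value at least $\sqrt{m/2}$. Since $m\ge n/(2(K-1))$,

$$ER_n\ge\tfrac12(K-1)\sqrt{m/2}\ge\tfrac14\sqrt{(K-1)n}.$$

Some fixed outcome sequence, with its forecasters, attains this bound. ∎

Theorem 5 needs two more lemmas. Fix the outcomes and random numbers. An associative selection rule then makes $\mathcal X^t$ a semigroup in which every element is idempotent. We write its product by juxtaposition.

We use the theorem of McLean (1954): every semigroup of idempotents has a homomorphism $\pi$ onto a commutative semigroup of idempotents such that

$$uvw=uw\quad\text{whenever }\pi(u)=\pi(v)=\pi(w). \tag{8}$$

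Write $u\sqsubseteq w$ if $\pi(u)\pi(w)=\pi(w)$. This relation is reflexive and transitive. It is equivalent to $wuw=w$: one direction follows by applying $\pi$, and the other by applying (8) to $w,\,wuw,\,w$.

**Lemma 2.** *Let a semigroup of idempotents be partitioned into two types, $a$ and $b$, each closed under products. Let $A\sqsubseteq A'$ have type $a$, and let $B'\sqsubseteq B$ have type $b$. If $AB$ and $BA$ both have type $a$, then $A'B'$ and $B'A'$ do not both have type $b$.*

**Proof.** Suppose they do. Put

$$P=AA'B'B,\quad Q=B'BAA',\quad P'=A'ABB',\quad Q'=BB'A'A.$$

Using $A'AA'=A'$ and $BB'B=B$, we find:

- $A'P=(A'B')B$ has type $b$, so $P$ has type $b$.
- $BQ=(BA)A'$ has type $a$, so $Q$ has type $a$.
- $P'B=A'(AB)$ has type $a$, so $P'$ has type $a$.
- $Q'A'=B(B'A')$ has type $b$, so $Q'$ has type $b$.

By idempotence, $PQ=AA'Q$ has type $a$, and $Q'P'=Q'BB'$ has type $b$. Hence $(PQ)P'$ has type $a$ and $P(Q'P')$ has type $b$. But $P,Q,P',Q'$ have the same image under $\pi$, so by (8) both products equal $PP'$. ∎

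Call a finitely supported random triple $(X,X',Y)$ of two forecasts and an outcome *$\kappa$-hidden* if, for every total order of $\mathcal X$,

$$E\max_{U\text{ upper}}\big[\Pr(X\in U\mid Y)-\Pr(X'\in U\mid Y)\big]\le\kappa. \tag{9}$$

Such a triple generates data as follows, independently of the rule's random numbers. Let $Y_1,\dots,Y_m$ be independent copies of $Y$. Given these, draw all $G_s$ and $F_s$ independently from the laws of $X$ and $X'$, respectively, given $Y=Y_s$. Write $G^a$ for $G_1,\dots,G_m$ followed by the constant forecast $a$, and similarly for $F^a$.

**Lemma 3.** *Take an associative selection rule with common random numbers, and $m$ periods of data generated by a $\kappa$-hidden triple. Fix forecasts $a\ne b$, a period $t>m$, and the outcomes after period $m$. Consider the products*

$$G^a*F^b,\quad F^b*G^a,\quad G^b*F^a,\quad F^a*G^b.$$

*The four probabilities of selecting the continuation of $F$ in period $t$ sum to at least $1-2m\kappa$.*

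**Proof.** For $r\in\mathcal X^{s-1}$, the product of $(r,x)$ and $(r,x')$ is one of the two. So any two such sequences are comparable under $\sqsubseteq$. Breaking ties in a fixed way gives a total order $\prec_r$ of $\mathcal X$ such that $x\preceq_rx'$ implies $(r,x)\sqsubseteq(r,x')$. This order depends only on $r$, the random numbers and the outcomes before $s$.

Condition on the random numbers and the outcomes. For $s=1,\dots,m$ in turn, put $r=(A_1,\dots,A_{s-1})$ and draw a pair $(A_s,A'_s)$ whose marginals are the laws of $X$ and $X'$ given $Y=Y_s$. Choose the coupling that minimizes the probability of $A_s\succ_rA'_s$. By the max-flow min-cut theorem, this minimum equals the maximum inside (9) for the order $\prec_r$.

Unconditionally, $\prec_r$ is independent of $Y_s$. So (9) shows that, with probability at least $1-m\kappa$, we have $A_s\preceq_rA'_s$ at every step.

Extend $A$ and $A'$ to length $t$ by the constant $a$. Let $D^s$ agree with $A$ up to period $s$ and with $A'$ afterwards. On the event just described,

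$$D^{s-1}D^sD^{s-1}=D^{s-1}.$$

In the first $s$ places this follows from the definition of $\prec_r$. In later places the factors agree, and the rule must select their common forecast. Hence $A=D^m\sqsubseteq\cdots\sqsubseteq D^0=A'$.

Construct $B'$ and $B$ in the same way, conditionally independently, with $B'$ in the role of $A$ and with continuation $b$. With probability at least $1-2m\kappa$, both $A\sqsubseteq A'$ and $B'\sqsubseteq B$.

On that event, apply Lemma 2 to the sequences in $\mathcal X^t$ ending in $a$ or $b$, with the last entry as the type. Either one of $AB,BA$ ends in $b$, or one of $A'B',B'A'$ ends in $a$. Jointly with the outcomes and random numbers, $(A,B)$ is distributed as $(G^a,F^b)$, and $(B',A')$ as $(G^b,F^a)$. The lemma follows. ∎

**Proof of Theorem 5.**

*Necessity in (a).* Suppose $\ell$ is not orderable. Fix $\varepsilon>0$ such that (1) cannot be met for any $\kappa$. Given a large $m$, put $\kappa=1/(4m)$.

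The systems $d=(\prec,(U(y))_y)$ of an order and upper sets form a closed subset of a product of two-point spaces, and so a compact space. For each $(x,x',y)$, define on it the continuous function

$$\varphi(d;x,x',y)=1\{x\in U(y)\}-1\{x'\in U(y)\}+\kappa[\ell(x,y)-\ell(x',y)]+2\kappa\varepsilon.$$

No Radon probability measure gives all these functions nonnegative mean. If one did, $\Pr(x\in U(y))+\kappa\ell(x,y)$ would vary with $x$ by at most $2\kappa\varepsilon$, which is (1). By weak* compactness, finitely many of these requirements are already inconsistent. The minimax theorem for finite games then gives a finitely supported triple with

$$E\varphi(d;X,X',Y)<0\quad\text{for every }d.$$

Choosing each $U(y)$ to attain the maximum in (9) shows that the triple is $\kappa$-hidden. Choosing each $U(y)$ empty shows that

$$E[\ell(X',Y)-\ell(X,Y)]>2\varepsilon.$$

In particular, there are $a,b,y^*$ with $\beta=\ell(b,y^*)-\ell(a,y^*)>2\varepsilon$.

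Generate $m$ periods from the triple, and follow them with $m'=\lfloor\varepsilon m\rfloor$ periods with outcome $y^*$. By Hoeffding's inequality, $L_m(F)-L_m(G)\ge\varepsilon m$ except with probability at most $e^{-\varepsilon^2m/2}$. When this holds, the continuation of $G$ has the least error at both times $m$ and $m+m'$. For each product in Lemma 3, $|R_{m+m'}-R_m|$ is then $\beta$ times the number of the added periods in which the continuation of $F$ is selected.

Put $\eta_n=\sup E|R_n|$. Summing Lemma 3 over the added periods gives

$$\frac{m'}2\le\frac2\varepsilon(\eta_m+\eta_{m+m'})+4m'e^{-\varepsilon^2m/2}.$$

Letting $m\to\infty$, we see that $\eta_n/n$ cannot tend to zero.

*Sufficiency in (a).* The constant $\kappa$ in (1) can be lowered by making all the $U(y)$ empty with a suitable probability. Also, (1) can always be met with $\varepsilon=1$. So there are $\varepsilon_j\to0$ such that $\ell$ is $(1/j,\varepsilon_j)$-orderable for each $j\ge1$.

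In stage $j$, consisting of the periods $2^{j-1}\le t<2^j$, run TM with the corresponding draws. At the end of the stage, replace each tally $S$ by $\lfloor jS/(j+1)\rfloor$. This map is nondecreasing, so (2) and the algebraic properties persist.

During stage $j$, put $\Phi(X)=2jS_t(X)+L_t(X)$. As in Step 2 of the proof of Theorem 1, (2) gives $|R_n|\le\max_k|\Phi(C)-\Phi(A^k)|$. The argument for (4) shows that over stage $j$, or an initial part of it, each difference $\Phi(C)-\Phi(A^k)$ changes by at most

$$3jN+4j\max_i|M^i|+2^j\varepsilon_j.$$

Here $N$ and $M^i$ are accumulated over those periods only. The rescaling adds at most $2(j+1)$. With two forecasters, Lemma 1(b) gives $EN=O(2^{j/2})$, and (3) gives $E\max_i|M^i|=O(2^{j/2})$. Therefore, uniformly in the data,

$$E|R_n|\le\sum_{j\le1+\log_2n}\big(O(j2^{j/2})+2^j\varepsilon_j\big)=o(n).$$

*Part (b).* Let $Y$ be a uniformly chosen $h$-element subset of $\{1,\dots,2h\}$. Let $X$ be uniform on $Y$ and $X'$ uniform on its complement in that set.

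For any order, the maximum in (9) is $1/h$ times the largest partial sum of a random arrangement of $h$ ones and $h$ minus ones. By Hoeffding's inequality for sampling without replacement and a union bound, its expectation is $O(\sqrt{(\ln h)/h})$. So the triple is $\kappa_h$-hidden with $\kappa_h\to0$.

Generate $n$ periods from it. Then $G$ is always right and $F$ is always wrong, so the regret is the number of times $F$ is selected. In period $t$, condition on the unordered pair $\{G_t,F_t\}=\{a,b\}$. The two assignments are equally likely and independent of the past, and the selection does not use $Y_t$.

By Lemma 3 with $m=t-1$, the probabilities that $G*F$ and $F*G$ select $F_t$ sum to at least $(1-2n\kappa_h)/2$. One of the two products therefore has expected regret at least $n(1-2n\kappa_h)/4$. Let $h\to\infty$. ∎

## REFERENCES

BATENI, M., Z. HADIZADEH, M. HAJIAGHAYI, M. JAFARIRAVIZ AND S. TAHERIJAM. 2026. Optimal Rates for Agentic Networked Information Aggregation. arXiv:2609.05318.

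CESA-BIANCHI, N., Y. FREUND, D. HAUSSLER, D. P. HELMBOLD, R. E. SCHAPIRE AND M. K. WARMUTH. 1997. How to Use Expert Advice. *J. ACM* **44,** 427–485.

CESA-BIANCHI, N., AND G. LUGOSI. 2006. *Prediction, Learning, and Games.* Cambridge University Press, New York.

DEVROYE, L., G. LUGOSI AND G. NEU. 2013. Prediction by Random-Walk Perturbation. *Proc. 26th Conf. Learning Theory,* 460–473.

FOSTER, D. P., AND R. V. VOHRA. 1993. A Randomization Rule for Selecting Forecasts. *Opns. Res.* **41,** 704–709.

GOFER, E., N. CESA-BIANCHI, C. GENTILE AND Y. MANSOUR. 2013. Regret Minimization for Branching Experts. *Proc. 26th Conf. Learning Theory,* 618–638.

HANNAN, J. 1957. Approximation to Bayes Risk in Repeated Play. *Contributions to the Theory of Games* **3,** 97–139.

KALAI, E., AND N. MEGIDDO. 1980. Path Independent Choices. *Econometrica* **48,** 781–784.

KAPRALOV, M., AND R. PANIGRAHY. 2011. Prediction Strategies Without Loss. *Adv. Neural Info. Proc. Syst.* **24.**

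KEARNS, M., A. ROTH AND E. RYU. 2025. Networked Information Aggregation via Machine Learning. arXiv preprint.

KOOLEN, W. M. 2013. The Pareto Regret Frontier. *Adv. Neural Info. Proc. Syst.* **26.**

LI, Z., AND A. TEWARI. 2018. Sampled Fictitious Play Is Hannan Consistent. *Games Econ. Behav.* **109,** 401–412.

LITTLESTONE, N., AND M. K. WARMUTH. 1994. The Weighted Majority Algorithm. *Info. and Comput.* **108,** 212–261.

MACHINA, M. J., AND R. P. PARKS. 1981. On Path Independent Randomized Choice. *Econometrica* **49,** 1345–1347.

MCLEAN, D. 1954. Idempotent Semigroups. *Amer. Math. Monthly* **61,** 110–113.

PLOTT, C. R. 1973. Path Independence, Rationality, and Social Choice. *Econometrica* **41,** 1075–1091.

VAN ERVEN, T., W. KOTŁOWSKI AND M. K. WARMUTH. 2014. Follow the Leader With Dropout Perturbations. *Proc. 27th Conf. Learning Theory,* 949–974.
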